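\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}}
\newcommand{\subs}[1]{\medskip\noindent{\it #1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{On the Exact Price of Additional Variables\\ in Hotelling's $T^2$-test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A $T^2$-test based on $m_2$ variables matches the power of one based on
$m_1<m_2$ variables only if its noncentrality parameter is larger by a certain
factor. We prove that, for all dimensions, sample sizes and significance levels,
this factor has at most one critical point as a function of the signal strength:
it either increases, or first decreases and then increases. Consequently the two
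power functions cross at most twice along any ray of alternatives, and we obtain
necessary and sufficient conditions for either test to be the better one on the
whole ray. This settles two conjectures of Perlman on univariate versus
bivariate tests with $N=2l+1$ observations. The weak conjecture, known for
$l=1,2$, is false for every $l\ge3$. The strong conjecture is false for every
$l$. We determine, in all dimensions, exactly where the first holds and exactly
which constants make the second true.
\end{abstract}

\sect{1. Introduction.} This paper concerns the question, raised by Perlman
[P], of when a $T^2$-test that uses few variables is more powerful than one that
uses many. Notation is fixed in \S1.1 and \S1.2. Earlier work and the present
results are described in \S1.3.

\subs{1.1. Two noncentral $f$-tests.} Let $f_{m,n}(\lambda)$ be the
distribution of $\chi^2_m(\lambda)/\chi^2_n$, with independent numerator and
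denominator, and let $\pi_\alpha(\lambda;m,n)$ be the power of the size-$\alpha$
test of $\lambda=0$ that rejects for large values of this ratio. Throughout,
$0<\alpha<1$, the integers $m_1,m_2,N$ satisfy $1\le m_1<m_2<N$, and
\[
\pi_i(\lambda)=\pi_\alpha(\lambda;m_i,N-m_i),\qquad i=1,2.
\]
We use the abbreviations
\[
x=\tfrac{\lambda}{2},\qquad s=\tfrac N2,\qquad a_i=\tfrac{m_i}{2},\qquad
b_i=s-a_i,\qquad \nu=a_2-a_1=b_1-b_2 .
\]
Note that $b_1\ge1$. The distribution function $I_y(b,a)$ of the Beta$(b,a)$ law
can be written, with $t=1-y$, as
\begin{equation}\label{Iy}
I_y(b,a)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\,y^bt^a
\int_0^1\sigma^{b-1}(t+y\sigma)^{-a-b}\,d\sigma
\end{equation}
(substitute $y\sigma/(t+y\sigma)$ for the usual variable of integration). Define
$y_i$ by $I_{y_i}(b_i,a_i)=\alpha$ and put $t_i=1-y_i$. By the stochastic
ordering of beta laws, $y_1>y_2$ and $t_1<t_2$. The Poisson mixture
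representation of $\chi^2_m(\lambda)$ gives
\begin{equation}\label{mix}
\pi_i(\lambda)=e^{-x}\sum_{k\ge0}C_{i,k}\frac{x^k}{k!},\qquad
C_{i,k}=I_{y_i}(b_i,a_i+k).
\end{equation}
The $C_{i,k}$ increase from $\alpha$ to $1$, with increments
\begin{equation}\label{dik}
d_{i,k}=C_{i,k+1}-C_{i,k}
=\frac{\Gamma(s+k)}{\Gamma(b_i)\Gamma(a_i+k+1)}\,y_i^{b_i}t_i^{a_i+k}.
\end{equation}
Put $D_i=d_{i,0}$, and let $M(s,a,z)=\sum_k (s)_kz^k/((a)_k\,k!)$ be Kummer's
function. Then
\begin{equation}\label{deriv}
\frac{d}{dx}\,\pi_i(2x)=D_i\,e^{-x}M(s,a_i+1,t_ix)>0 .
\end{equation}
We need three standard facts about $M$ [O, \S13.2]. It solves
$zM''+(a-z)M'-sM=0$; it satisfies $e^{-z}M(s,a,z)=M(a-s,a,-z)$; and for $s,a>0$,
\begin{equation}\label{Masymp}
M(s,a,z)\sim\frac{\Gamma(a)}{\Gamma(s)}\,e^zz^{s-a}\qquad(z\to+\infty).
\end{equation}

\subs{1.2. $T^2$-tests based on subsets.} Suppose that $\mu=0$ is to be tested
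from $N>p$ independent $N_p(\mu,\Sigma)$ observations, with $\Sigma$ unknown. Let
$\gamma$ be the vector of standardized means and $R$ the correlation matrix. For
nonempty $\omega\subseteq\{1,\dots,p\}$, the (nonnormalized) Hotelling statistic
computed from the variables in $\omega$ satisfies
\[
T^2_\omega\sim f_{|\omega|,N-|\omega|}(\Lambda_\omega),\qquad
\Lambda_\omega=N\gamma_\omega'R_\omega^{-1}\gamma_\omega .
\]
The subscript is dropped when all $p$ variables are used.

By \eqref{deriv}, each $\pi_i$ maps $[0,\infty)$ onto $[\alpha,1)$ with positive
derivative. So the equation
\begin{equation}\label{rdef}
\pi_2\big(r(\lambda)\,\lambda\big)=\pi_1(\lambda),\qquad\lambda>0,
\end{equation}
defines a smooth function $r$, which we call the {\it break-even ratio}. If
$|\omega|=m_1$, $|\omega'|=m_2$ and $\Lambda_\omega>0$, then the
$T^2_\omega$-test is more powerful than the $T^2_{\omega'}$-test exactly when
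\[
c:=\Lambda_{\omega'}/\Lambda_\omega<r(\Lambda_\omega).
\]
Along a {\it ray} of alternatives $\{(\tau\gamma,R):\tau>0\}$ the ratio $c$ is
constant, while $\Lambda_\omega$ runs through $(0,\infty)$. The comparison of
the two tests is therefore governed by the shape of $r$.

\subs{1.3. The comparison problem.} Das Gupta and Perlman [DGP, Theorem 2.1]
proved that for $\lambda>0$ the power $\pi_\alpha(\lambda;m,n)$ strictly
decreases in $m$ and strictly increases in $n$. Hence $r>1$. They also introduced
the increment $g_\alpha(\lambda)=(r(\lambda)-1)\lambda$ and showed that it
increases. Perlman [P, \S\S2--3], drawing on [MP], compared the tests for distant
and for local alternatives by means of the constants
\[
Q=y_2/y_1,\qquad Z=D_1/D_2 ,
\]
without determining the ranges of $\lambda$ in which these comparisons apply. For
fixed $\lambda$ he considered the inequality
\begin{equation}\label{conj}
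\pi_\alpha(\lambda;1,2l)>\pi_\alpha\big(\tfrac{4l}{2l-1}\lambda;\,2,2l-1\big).
\end{equation}
His {\it weak conjecture} [P, Conjecture 4.1] asserts that for each $l\ge1$ and
$\lambda>0$ it holds for all $\alpha$ below some $\alpha_l^*(\lambda)\in(0,1)$,
with equality at that level. His {\it strong conjecture} [P, Conjecture 4.2]
asserts that the threshold does not depend on $\lambda$. The main result of [P],
Proposition 4.3, is the weak conjecture for $l=1,2$, that is, for $(m_1,m_2)=(1,2)$
and $N=3,5$. We know of no later progress on either conjecture.

Our main result, Theorem 4.1, has no restriction on $m_1,m_2,N,\alpha$ or
$\lambda$. It states that $r$ passes from $Z$ to $1/Q$ either by increasing
throughout or by first decreasing and then increasing, and it gives an explicit
inequality that tells which. Thus on any ray the larger subset wins on an
interval of signal strengths. It wins on the whole ray if and only if
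$c\ge\max(Z,1/Q)$. When $r$ is increasing, the smaller subset wins on the whole
ray if and only if $c\le Z$. This case includes both of the local examples in
[P, \S3], whose conclusions therefore hold at every signal strength.

Sections 2 and 3 treat the two ends of $r$, and Section 4 proves the main
theorem. Section 5 deals with the conjectures. For general $(m_1,m_2)$ the weak
conjecture turns out to be true precisely when $N\le m_1+m_2+2$. In particular,
\eqref{conj} fails at small levels for every $l\ge3$, on an interval of $\lambda$
whose length grows like $4^l$.

\sect{2. Asymptotic power comparisons.} We need to know from which side $r$
approaches its limit.

\stmt{Proposition 2.1.} As $\lambda\to\infty$,
\[
r(\lambda)=\frac1Q-\frac{m_2-m_1}{y_2}\,\frac{\log\lambda}{\lambda}
+O\Big(\frac1\lambda\Big).
\]
In particular $r(\lambda)<1/Q$ for all large $\lambda$.\footnote{So the threshold
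$\Lambda^*$ in [P, (22)] must be allowed to depend on the ratio of the two
noncentralities.}

\stmt{Proof.} By \eqref{Masymp}, the derivative \eqref{deriv} is asymptotic to a
positive multiple of $x^{b_i-1}e^{-y_ix}$. Integrating over $(x,\infty)$ gives
\[
\log(1-\pi_i(\lambda))=-\tfrac12y_i\lambda+(b_i-1)\log\lambda+O(1).
\]
Since $r(\lambda)\lambda\to\infty$, this may be inserted on both sides of
\eqref{rdef}. It yields first $r(\lambda)\to y_1/y_2$, and then
$y_2r(\lambda)\lambda=y_1\lambda-2\nu\log\lambda+O(1)$.\done

\sect{3. Local power comparisons.} Define
\[
\psi_i=\frac{st_i}{a_i+1}-1=\frac{Nt_i}{m_i+2}-1,\qquad
Z_0=\frac{a_2b_1}{a_1b_2}=\frac{m_2(N-m_1)}{m_1(N-m_2)} .
\]
For $(m_1,m_2,N)=(1,2,2l+1)$, $Z_0$ is the constant $4l/(2l-1)$ in \eqref{conj}.

\stmt{Proposition 3.1.} As $\lambda\downarrow0$,
\begin{equation}\label{local}
r(\lambda)=Z+\tfrac14Z(\psi_1-Z\psi_2)\lambda+O(\lambda^2).
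\end{equation}
Moreover $1<Z<Z_0$ for every $\alpha$.

\stmt{Proof.} By \eqref{deriv},
$\pi_i(\lambda)=\alpha+D_i(x+\frac12\psi_ix^2)+O(x^3)$, which gives
\eqref{local}.

Now regard $h_i=a_iD_i=y_i^{b_i}t_i^{a_i}\Gamma(s)/(\Gamma(a_i)\Gamma(b_i))$ as a
function of $\alpha$. It tends to $0$ at both ends of $(0,1)$. Since
$dy_i/d\alpha=y_it_i/h_i$,
\[
h_i'=b_i-sy_i=st_i-a_i,\qquad h_i''=-sy_it_i/h_i .
\]
If $h_2/b_2-h_1/b_1$ were not positive on $(0,1)$, it would have a nonpositive
interior minimum. At that point $y_1/b_1=y_2/b_2$ and $h_2<h_1$. The second
derivative there would be $s(y_1/b_1)(t_1/h_1-t_2/h_2)<0$, which is impossible.
Hence $Z<Z_0$. Likewise, at a nonpositive interior minimum of $h_1/a_1-h_2/a_2$
we would have $t_1/a_1=t_2/a_2$, $h_1<h_2$, and second derivative
$s(t_1/a_1)(y_2/h_2-y_1/h_1)<0$. Hence $Z>1$.\done

\sect{4. Exact power comparisons in all dimensions.}

\stmt{Theorem 4.1.} For all $1\le m_1<m_2<N$ and $0<\alpha<1$ there is a
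$\lambda_0\in[0,\infty)$ such that
\[
r'(\lambda)<0\quad\text{for }0<\lambda<\lambda_0,\qquad
r'(\lambda)>0\quad\text{for }\lambda>\lambda_0 .
\]
Furthermore,
\begin{equation}\label{crit}
\lambda_0=0\iff\psi_1\ge Z\psi_2 ,
\end{equation}
and $\lambda_0=0$ for every $\alpha$ when $N\le m_2+2$.

\medskip
Let $\kappa=\inf r$. Thus $\kappa=Z$ if $\lambda_0=0$, and
$\kappa=r(\lambda_0)<Z$ otherwise. In both cases $1<\kappa<1/Q$. Because
$r(0+)=Z$ and $r(\infty)=1/Q$, the theorem immediately gives the following.

\stmt{Corollary 4.2.} Let $c>0$.

(a) $\pi_1(\lambda)>\pi_2(c\lambda)$ for all $\lambda>0$ if and only if either
$c<\kappa$, or $c=Z$ and $\psi_1\ge Z\psi_2$.

(b) If $c>\kappa$, there are $0\le\lambda_-<\lambda_+\le\infty$ such that
$\pi_2(c\lambda)>\pi_1(\lambda)$ on $(\lambda_-,\lambda_+)$, while
$\pi_2(c\lambda)<\pi_1(\lambda)$ on $(0,\lambda_-)\cup(\lambda_+,\infty)$. Here
$\lambda_-=0$ if and only if $c\ge Z$, and $\lambda_+=\infty$ if and only if
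$c\ge1/Q$.

(c) $\pi_2(c\lambda)>\pi_1(\lambda)$ for all $\lambda>0$ if and only if
$c\ge\max(Z,1/Q)$.\done

\medskip
To prove the theorem we fix $c>1$ and count the zeros of
\[
\Delta_c(\lambda)=\pi_2(c\lambda)-\pi_1(\lambda),
\]
which has the sign of $c-r(\lambda)$. The first step, expanding both powers with
a common exponential factor so that binomial averages appear, is taken from the
proof of [P, Proposition 4.3]. Counting sign changes is a classical device [K];
see [AOW] for its use in ordering central beta laws. The new steps are a
reduction to the sign of a cubic polynomial (\S4.2) and an identity that places
one root of this cubic on the negative axis (\S4.3).

\subs{4.1. Sign patterns.} Put
\[
z=cx,\qquad w=1-1/c,\qquad v=1-y_1/c ,
\]
so that $0<w<v<1$ and $v-w=t_1/c$. Since $e^{-x}=e^{-z}e^{wz}$, \eqref{mix} gives
\[
\pi_1(\lambda)=e^{-z}\sum_{k\ge0}\tilde C_k\frac{z^k}{k!},\qquad
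\tilde C_k=\sum_{j=0}^k\binom kj(1-w)^jw^{k-j}C_{1,j}.
\]
Here $\tilde C_0=\alpha$ and $\tilde C_k\to1$. Write
$u_k=\tilde C_{k+1}-\tilde C_k$ and $d_k=d_{2,k}$. By \eqref{deriv},
\begin{equation}\label{U}
U(z):=\sum_{k\ge0}u_k\frac{z^k}{k!}
=\frac{D_1}{c}\,e^{wz}M\big(s,a_1+1,(v-w)z\big),
\end{equation}
so $u_k>0$. Also
\begin{equation}\label{Ek}
\Delta_c(\lambda)=e^{-z}\sum_{k\ge0}E_k\frac{z^k}{k!},\qquad
E_k=C_{2,k}-\tilde C_k=\sum_{0\le j<k}(d_j-u_j)\longrightarrow0 .
\end{equation}

We use Descartes' rule for power series [PS, Part V, Chapter 1]: a nonzero,
everywhere convergent real power series whose coefficients change sign $n$ times
has at most $n$ positive zeros, counted with multiplicity.

Let $\epsilon_1,\dots,\epsilon_j$ be alternating signs. A sequence
$(f_k)_{k\ge0}$ {\it has pattern} $(\epsilon_1,\dots,\epsilon_j)$ if the indices
can be split into $j$ consecutive blocks, some possibly empty, with
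$\epsilon_if_k\ge0$ on the $i$th block.

\stmt{Lemma 4.3.} If a sequence has pattern $(\epsilon_1,\dots,\epsilon_j)$, so
does its sequence of partial sums. If the partial sums tend to $0$ and $j\ge2$,
they have pattern $(\epsilon_1,\dots,\epsilon_{j-1})$.

\stmt{Proof.} Let $S_k$ be the partial sums. On the first block
$\epsilon_1S_k\ge0$. On the $i$th block $\epsilon_iS_k$ is nondecreasing, so for
$i\ge2$ the pattern of $S_k$ there is $(\epsilon_{i-1},\epsilon_i)$.
Concatenation gives the first claim. If $S_k\to0$ and the $i$th block is the
infinite one, then $\epsilon_iS_k\le0$ on it, so the last sign is not
needed.\done

\medskip
Let $q_k=d_k/u_k$, so that $q_0=c/Z$. The partial sums of
\begin{equation}\label{seq}
q_0-1,\quad q_1-q_0,\quad q_2-q_1,\quad\dots
\end{equation}
are the numbers $q_k-1$, which have the signs of $d_k-u_k$. Two applications of
Lemma 4.3 therefore show that
\begin{equation}\label{transfer}
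\text{if \eqref{seq} has pattern }(\epsilon_1,\dots,\epsilon_j),
\text{ then }(E_k)\text{ has pattern }(\epsilon_1,\dots,\epsilon_{j-1}).
\end{equation}

\subs{4.2. Reduction to a cubic.} Let
$\beta=(a_1+1)w+s(v-w)=sv-(b_1-1)w$. By \eqref{U} and Kummer's equation,
\[
zU''+\big(a_1+1-(w+v)z\big)U'+(wvz-\beta)U=0 .
\]
Comparing coefficients, we find that $(Lu)_k=0$ for $k\ge0$, where
\[
(Lf)_k=(k+a_1+1)f_{k+1}-\big((w+v)k+\beta\big)f_k+wvk\,f_{k-1}
\]
and the last term is absent for $k=0$. Since
$d_{k+1}/d_k=t_2(k+s)/(k+a_2+1)$, we have $(Ld)_k=H(k)d_k$, where $H$ is the
rational function
\begin{align}
H(k)&=\frac{t_2(k+a_1+1)(k+s)}{k+a_2+1}-(w+v)k-\beta
+\frac{wv\,k(k+a_2)}{t_2(k+s-1)}\nonumber\\
&=\ell_1k+\ell_0+(b_2-1)\Big[\frac{wv(s-1)}{t_2(k+s-1)}
-\frac{\nu t_2}{k+a_2+1}\Big],\label{H}
\end{align}
with
\begin{equation}\label{ells}
\ell_1=\frac{(t_2-w)(t_2-v)}{t_2},\qquad
\ell_0=t_2(s-\nu)-\beta-\frac{wv(b_2-1)}{t_2}.
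\end{equation}
Its numerator has degree at most three. Since $\beta=(a_1+1)(1+\psi_1/c)$,
\begin{equation}\label{H0}
H(0)=(a_1+1)(\psi_2-\psi_1/c).
\end{equation}

\stmt{Lemma 4.4.} Every pattern of $(H(k))_{k\ge0}$ is a pattern of
$(q_{k+1}-q_k)_{k\ge0}$.

\stmt{Proof.} The number $W_k=u_kd_{k+1}-u_{k+1}d_k$ has the sign of
$q_{k+1}-q_k$, and
\[
H(k)u_kd_k=u_k(Ld)_k-d_k(Lu)_k=(k+a_1+1)W_k-wvk\,W_{k-1}.
\]
After multiplication by $P_k=(a_1+1)_k/(k!\,(wv)^k)>0$ the right side telescopes:
\[
(k+a_1+1)P_kW_k=\sum_{j=0}^kP_ju_jd_j\,H(j).
\]
Now apply Lemma 4.3.\done

\subs{4.3. Locating a negative root.} A cubic can change sign three times, which
is once too many when $c\ge Z$. The next lemma removes this possibility. Its proof
continues $d_k$ to negative indices, where the common size $\alpha$ of the two
tests reappears as a sum.

\stmt{Lemma 4.5.} Suppose that $b_2>2$ and $c\ge Z$, and let
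$J=\lceil a_2\rceil$. Then $H(k)>0$ for some $k\in\{-J,\dots,-1\}$.

\stmt{Proof.} Let $\delta_i=J-a_i$. Then $\delta_2\in\{0,\frac12\}$,
$\delta_1>\delta_2$, and $s-J=b_i-\delta_i>1$. Define $d_k$ for all $k\ge-J-1$ by
the last expression in \eqref{dik}, with $1/\Gamma(0)=0$. Then $d_k>0$ and
$(Ld)_k=H(k)d_k$ for $k\ge-J$. Also $d_{-J-1}\le0$, since it contains the factor
$1/\Gamma(-\delta_2)$.

The functions $\varphi_i(\sigma)=\big(\sigma/(t_i+y_i\sigma)\big)^{s-J}$ are
distribution functions on $[0,1]$. Set
\[
\theta_i=1-\int_0^1\sigma^{\delta_i}\,d\varphi_i(\sigma)
=\delta_i\int_0^1\sigma^{\delta_i-1}\varphi_i(\sigma)\,d\sigma .
\]
Because $t_1<t_2$, we have $\varphi_1\ge\varphi_2$. Hence
$\int\sigma^{\delta_1}d\varphi_1\le\int\sigma^{\delta_1}d\varphi_2
\le\int\sigma^{\delta_2}d\varphi_2$, that is,
\begin{equation}\label{theta}
\theta_1\ge\theta_2 .
\end{equation}
Since $\varphi_2'(\sigma)=(s-J)t_2\,\sigma^{s-J-1}(t_2+y_2\sigma)^{J-s-1}$,
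formula \eqref{Iy} gives $I_{y_2}(b_2,1-\delta_2)=(1-\theta_2)d_{-J}$. The sum of
$d_k$ over $-J<k<0$ telescopes to $\alpha-I_{y_2}(b_2,1-\delta_2)$. Therefore
\begin{equation}\label{negsum}
\sum_{k=-J}^{-1}d_k=\alpha+\theta_2d_{-J}.
\end{equation}

Next let $\zeta=\zeta(\sigma)=1-y_1(1-\sigma)/c$, and define positive weights
\[
V_j=c\int_0^1\zeta^j\,\sigma^{b_1-1}(t_1+y_1\sigma)^{-s}\,d\sigma,\qquad j\ge0 .
\]
They satisfy
\begin{equation}\label{V0VJ}
a_1V_0=\frac{c\alpha}{D_1},\qquad
\delta_1V_J>\delta_1\int_0^1\sigma^{b_1-1}(t_1+y_1\sigma)^{J-s}d\sigma=\theta_1 .
\end{equation}
The first relation is \eqref{Iy}, and the second follows from $c>1$ and
$\zeta\ge t_1+y_1\sigma$. Because $y_1\sigma=c(\zeta-v)$ and
$t_1+y_1\sigma=c(\zeta-w)$, the derivative of
$\zeta^j\sigma^{b_1}(t_1+y_1\sigma)^{1-s}$ with respect to $\sigma$ equals
\[
c\,\sigma^{b_1-1}(t_1+y_1\sigma)^{-s}
\Big[j\zeta^{j-1}(\zeta-v)(\zeta-w)
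+\zeta^j\big(b_1(\zeta-w)-(s-1)(\zeta-v)\big)\Big].
\]
Integration over $[0,1]$ yields
\begin{equation}\label{adj}
(j+1-a_1)V_{j+1}+\big(\beta-(j+1)(w+v)\big)V_j+wvj\,V_{j-1}=1,\qquad j\ge0 .
\end{equation}
On the other hand,
\[
(Ld)_{-j-1}=(a_1-j)d_{-j}-\big(\beta-(j+1)(w+v)\big)d_{-j-1}-wv(j+1)d_{-j-2}.
\]
Multiply this by $V_j$, sum over $0\le j<J$, and collect the coefficient of each
$d_k$ using \eqref{adj}. The result is
\begin{align*}
\sum_{j=0}^{J-1}V_j\,d_{-j-1}H(-j-1)
&=a_1V_0d_0-\sum_{k=-J}^{-1}d_k+\delta_1V_Jd_{-J}-wvJV_{J-1}d_{-J-1}\\
&=\alpha\Big(\frac cZ-1\Big)+(\delta_1V_J-\theta_2)d_{-J}
+wvJV_{J-1}\,|d_{-J-1}| ,
\end{align*}
where the second line uses \eqref{negsum} and \eqref{V0VJ}. In that line the
first and third terms are nonnegative, and the second is positive by
\eqref{theta} and \eqref{V0VJ}. Hence some $H(-j-1)$ is positive.\done

\subs{4.4. Completion of the proof.}

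\stmt{Proposition 4.6.} Let $c>1$.

(i) The sequence $(E_k)$ has pattern $(-,+,-)$.

(ii) If $c\ge Z$, it has pattern $(+,-)$.

(iii) If $c=Z$, and either $\psi_1\ge Z\psi_2$ or $b_2\le1$, then $E_k\le0$ for
all $k$.

\stmt{Proof.} The first term of \eqref{seq} is $c/Z-1$. By \eqref{transfer} it
suffices to show that $(q_{k+1}-q_k)$ has pattern
\begin{equation}\label{goal}
(-,+,-,+)\ \text{ if }c<Z,\qquad(+,-,+)\ \text{ if }c\ge Z,\qquad
(-,+)\ \text{ under (iii)}.
\end{equation}

\subs{Case 1: $b_2\le1$.} Here $d_{k+1}/d_k$ is nondecreasing. By \eqref{U},
\[
u_k=u_0\sum_{j=0}^k\binom kjw^{k-j}(v-w)^j\frac{(s)_j}{(a_1+1)_j}.
\]
Let $X_k$ be a random index with probabilities proportional to these summands.
Pascal's rule gives
\[
\frac{u_{k+1}}{u_k}=w+(v-w)\,\E\,\frac{s+X_k}{a_1+1+X_k}.
\]
The ratio $\binom{k+1}j/\binom kj$ increases with $j$, so $X_k$ increases
stochastically with $k$. Since $s\ge a_1+1$, it follows that $u_{k+1}/u_k$ is
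nonincreasing. Thus $q_{k+1}/q_k$ is nondecreasing, and $(q_{k+1}-q_k)$ has
pattern $(-,+)$. This implies all of \eqref{goal}.

\medskip
In the other cases we use Lemma 4.4 and the following property:
\begin{equation}\label{interval}
\{k\in[0,\infty):H(k)\le0\}\ \text{ is an interval, possibly empty.}
\end{equation}
When it holds, $(H(k))$ has pattern $(+,-,+)$, and it has pattern $(-,+)$ if
$H(0)\le0$. In view of \eqref{H0}, \eqref{interval} therefore implies
\eqref{goal} when $b_2>1$.

\subs{Case 2: $1<b_2\le2$.} By \eqref{H},
\[
(k+s-1)H(k)=(k+s-1)(\ell_1k+\ell_0)+\frac{\nu t_2(b_2-1)(2-b_2)}{k+a_2+1}
+\text{constant}.
\]
If $\ell_1\ge0$, this is convex on $[0,\infty)$. If $\ell_1<0$, then $t_2<v$ by
\eqref{ells}, so
\[
\ell_0<v(s-\nu)-\beta-w(b_2-1)=-\nu(v-w)<0 ,
\]
and $(k+s-1)H(k)$ is decreasing on $[0,\infty)$. Either way \eqref{interval}
holds.

\subs{Case 3: $b_2>2$.} Now $1-s<-a_2-1$. By \eqref{H}, on the interval
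$(-a_2-1,\infty)$ the function $H$ has no pole, has at most three zeros counted
with multiplicity, and tends to $-\infty$ at the left endpoint. Hence $(H(k))$
has pattern $(-,+,-,+)$, which is enough if $c<Z$.

If $c\ge Z$, Lemma 4.5 provides $k_*\in(-a_2-1,0)$ with $H(k_*)>0$. If
\eqref{interval} failed, there would be $0\le k<k'<k''$ with $H(k)\le0$,
$H(k')>0$ and $H(k'')\le0$. Then $H$ would have a zero in $(-a_2-1,k_*)$, two
zeros (with multiplicity) in $(k_*,k')$, and a fourth in $(k',k'']$. So
\eqref{interval} holds.\done

\stmt{Proof of Theorem 4.1.} Suppose that $r'(\lambda_0)=0$ for some
$\lambda_0>0$, and take $c=r(\lambda_0)>1$. Then
$\Delta_c(\lambda)=\pi_2(c\lambda)-\pi_2(r(\lambda)\lambda)$ has a zero of order
at least two at $\lambda_0$. It is not identically zero, because $r$ is not
constant (Proposition 2.1). By \eqref{Ek}, Proposition 4.6(i) and Descartes'
rule, this zero is exactly double, there is no other positive zero, and $(E_k)$
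changes sign exactly twice. The first nonzero $E_k$ is then negative, so
$\Delta_c(\lambda)<0$ for all positive $\lambda\ne\lambda_0$. Thus $\lambda_0$ is
the unique global minimizer of $r$. It follows that $r$ has no other critical
point, and that $r'$ has the stated signs.

If $r$ has no critical point, then $r'>0$ throughout by Proposition 2.1, and we
put $\lambda_0=0$.

If $\psi_1<Z\psi_2$, then $\lambda_0>0$ by \eqref{local}. If
$\psi_1\ge Z\psi_2$, or if $N\le m_2+2$ (that is, $b_2\le1$), then Proposition
4.6(iii) gives $\Delta_Z\le0$. So $r\ge Z=r(0+)$, which forces
$\lambda_0=0$.\done

\stmt{Example 4.7.} Let $p\ge2$ and $N>p$ be arbitrary, and fix a ray
$\{(\tau\gamma,R)\}$ with $\gamma\ne0$. By Corollary 4.2, the values of $\tau$ at
which the overall $T^2$-test beats a given subset test form an interval, possibly
empty. (If $\Lambda_\omega=0$, it is $(0,\infty)$.) Intersecting these, we see
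that the overall test is the unique best of all $2^p-1$ tests on an interval of
$\tau$. This interval is the whole ray if and only if
\[
\Lambda\ge\max(Z_{m,p},\,1/Q_{m,p})\,\max_{|\omega|=m}\Lambda_\omega,
\qquad m=1,\dots,p-1,
\]
where the subscripts on $Z$ and $Q$ give the values of $(m_1,m_2)$.\done

\stmt{Example 4.8.} Let $p\ge3$, $N=p+2$ and $(m_1,m_2)=(2,p)$, as in
[P, Example 3.2]. Then $\lambda_0=0$. So the best bivariate test beats the overall
test on the whole ray if and only if
\[
\frac{\Lambda}{\max_{|\omega|=2}\Lambda_\omega}\le
Z=\frac{p\alpha(1-\alpha^{2/p})}{2(1-\alpha)\big(1-(1-\alpha)^{2/p}\big)} .
\]
The requirement in that example that the signal be sufficiently small can
therefore be removed.\done

\sect{5. Small levels and the two conjectures.} For general $(m_1,m_2,N)$,
inequality \eqref{conj} takes the form
\begin{equation}\label{gconj}
\pi_1(\lambda)>\pi_2(Z_0\lambda).
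\end{equation}

\stmt{Theorem 5.1.} There is a $\lambda^*=\lambda^*(m_1,m_2,N)\in[0,\infty)$
with the following properties.

(a) If $\lambda>\lambda^*$, there is an $\alpha^*(\lambda)\in(0,1)$ such that
\eqref{gconj} holds for $0<\alpha<\alpha^*(\lambda)$, with equality at
$\alpha^*(\lambda)$.

(b) If $0<\lambda\le\lambda^*$, the strict reverse of \eqref{gconj} holds for all
sufficiently small $\alpha$.

(c) $\lambda^*=0$ if and only if $N\le m_1+m_2+2$.

(d) $\lambda^*(1,2,2l+1)\sim(e/\pi)\,4^l$ as $l\to\infty$.

\noindent In particular, the weak conjecture is true if and only if $l\le2$.

\stmt{Proof.} Let $B_i\sim\text{Beta}(b_i,a_i)$. Summing \eqref{mix} under the
beta integral gives
\begin{equation}\label{cond}
\frac{\pi_i(\lambda)}{\alpha}
=e^{-x}\,\E\big[M(s,a_i,(1-B_i)x)\bigm|B_i\le y_i\big].
\end{equation}
As $\alpha\downarrow0$, $y_i$ is asymptotic to a positive multiple of
$\alpha^{1/b_i}$, so $y_2=o(y_1)$. The right side of \eqref{cond} converges,
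locally uniformly in complex $x$, to
\[
F_i(x)=e^{-x}M(s,a_i,x)=M(-b_i,a_i,-x).
\]
Since $\E[B_i\mid B_i\le y_i]\sim b_iy_i/(b_i+1)$, for fixed $x>0$ the difference
$F_i(x)-\pi_i(\lambda)/\alpha$ is asymptotic to a positive multiple of $y_i$.
Hence, for fixed $c$ and $\lambda>0$,
\begin{equation}\label{smallalpha}
\Delta_c(\lambda)/\alpha=F_2(cx)-F_1(x)+(K+o(1))\,y_1,\qquad K=K(x)>0 .
\end{equation}

Let $G(x)=F_2(Z_0x)-F_1(x)$. Since $Z_0>Z$, Proposition 4.6(ii) applies with
$c=Z_0$ at every level. The pattern $(+,-)$ means that no negative term precedes
a positive one, so it is preserved under termwise limits. Thus the Taylor
coefficients of $e^{Z_0x}G(x)$ have pattern $(+,-)$. By \eqref{Masymp}, $F_i(x)$
grows like $x^{b_i}$, so $G(x)<0$ for large $x$. By Descartes' rule there are
only two possibilities. Either $G<0$ on $(0,\infty)$, and we put $\lambda^*=0$;
or $G$ has exactly one positive zero $\lambda^*/2$, where it changes sign from
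$+$ to $-$.

Now (b) follows from \eqref{smallalpha}, and so does \eqref{gconj} for
$\lambda>\lambda^*$ and small $\alpha$. As $\alpha\uparrow1$, the analogue of
\eqref{cond} with the condition $B_i>y_i$ gives
$(1-\pi_i(\lambda))/(1-\alpha)\to e^{-x}$. Hence \eqref{gconj} is reversed for
$\alpha$ near $1$. To obtain (a), let $\alpha^*(\lambda)$ be the smallest level
in $(0,1)$ at which equality holds.

For (c) we find the sign of $G$ near $0$. With $\xi=b_1x/a_1=b_2Z_0x/a_2$,
\[
G(x)=\sum_{k\ge2}\frac{\xi^k}{k!}
\Big(\prod_{j=1}^{k-1}A_{2,j}-\prod_{j=1}^{k-1}A_{1,j}\Big),\qquad
A_{i,j}=\frac{a_i(b_i-j)}{b_i(a_i+j)}=1-\frac{js}{b_i(a_i+j)} .
\]
Since $b_2(a_2+j)-b_1(a_1+j)=\nu(s-a_1-a_2-j)$,
\begin{equation}\label{Asign}
A_{2,j}-A_{1,j}\ \text{ has the sign of }\ N-m_1-m_2-2j .
\end{equation}
So the $\xi^2$ term is positive if $N>m_1+m_2+2$, and negative if $N<m_1+m_2+2$.
If $N=m_1+m_2+2$, then $A_{1,1}=A_{2,1}>0$ (here $b_2=a_1+1>1$). The $\xi^2$ term
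then vanishes, and the $\xi^3$ term is negative by \eqref{Asign}. This proves
(c).

For (d), write $F_i(x)=\frac{\Gamma(a_i)}{\Gamma(s)}\E\,Y^{b_i}$ with
$Y=\frac12\chi^2_{m_i}(2x)$. For $b_i\ge1$,
\[
x^{b_i}\le\E\,Y^{b_i}\le(\sqrt x+\sqrt s)^{2b_i}.
\]
The lower bound is Jensen's inequality. The upper bound follows from Minkowski's
inequality and $\Gamma(s)/\Gamma(a_i)\le s^{b_i}$. Take
$(m_1,m_2,N)=(1,2,2l+1)$ and $x=\tau Z_0^{2l-1}/\pi$ with $\tau>0$ fixed. Since
$x$ grows exponentially in $l$, the two bounds are asymptotically equal, both at
$x$ and at $Z_0x$. Therefore
\[
\frac{F_1(x)}{F_2(Z_0x)}\sim\frac{\sqrt\pi\,x^l}{(Z_0x)^{l-1/2}}=\sqrt\tau .
\]
Taking $\tau$ on either side of $1$ shows that
$\lambda^*\sim2Z_0^{2l-1}/\pi\sim(e/\pi)4^l$.\done

\stmt{Remark 5.2.} The first failure, $l=3$, can be seen directly from
\[
F_1(x)=1+6x+4x^2+O(x^3),\qquad F_2(\tfrac{12}5x)=1+6x+\tfrac{27}5x^2+O(x^3).
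\]
In general, as $\alpha\downarrow0$ we have $Z\to F_1'(0)/F_2'(0)=Z_0$ and
$\psi_1-Z\psi_2\to(b_1/a_1)(A_{1,1}-A_{2,1})$. By \eqref{crit} and
\eqref{Asign}, at small levels $\lambda_0=0$ if $N<m_1+m_2+2$, and $\lambda_0>0$
if $N>m_1+m_2+2$. In the latter case, for $\kappa<c<\min(Z,1/Q)$, the smaller
subset wins for both local and distant alternatives but loses in between. So two
crossings do occur.\done

\medskip
We turn to thresholds that do not depend on $\lambda$. On $[0,\infty)$ each $F_i$
increases strictly from $1$ to $\infty$, since
$F_i'(x)=(b_i/a_i)e^{-x}M(s,a_i+1,x)$. Define $r_0$ and $\kappa_0$ by
\[
F_2\big(r_0(x)\,x\big)=F_1(x),\qquad\kappa_0=\inf_{x>0}r_0(x).
\]
Here $r_0>1$ because $F_1>F_2$ on $(0,\infty)$. Also $r_0(0+)=Z_0$, and
$r_0(x)\to\infty$ as $x\to\infty$. Thus $1<\kappa_0\le Z_0$. By the proof of
Theorem 5.1, $\kappa_0=Z_0$ if and only if $N\le m_1+m_2+2$.

\stmt{Theorem 5.3.} Let $c>1$. There is an $\alpha^*>0$ such that
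\begin{equation}\label{strong}
\pi_1(\lambda)>\pi_2(c\lambda)\qquad\text{for all }\lambda>0
\text{ and all }\alpha\in(0,\alpha^*)
\end{equation}
if and only if $c<\kappa_0$. In particular, the strong conjecture is false for
every $l$. For $l=1,2$, however, \eqref{strong} holds with every $c<4l/(2l-1)$.

\stmt{Proof.} If $c\ge Z_0$, then $c>Z=r(0+)$ at every level, so the inequality
fails for small $\lambda$. If $\kappa_0\le c<Z_0$, the infimum of $r_0$ is
attained at some $x>0$. There $F_2(cx)\ge F_1(x)$, so by \eqref{smallalpha} the
inequality fails at $\lambda=2x$ for all small $\alpha$.

Now let $c<\kappa_0$, and choose $x_1$ with $r_0(x_1)>Z_0$. By
\eqref{smallalpha}, $r(2x_1)>Z_0>Z$ for small $\alpha$. By Theorem 4.1, $r$ is
then increasing on $[2x_1,\infty)$, so $r>c$ there. It remains to treat
$0<x\le x_1$. The function $(F_2(cx)-F_1(x))/x$ extends continuously to
$[0,x_1]$. It is negative on this interval: at $x>0$ because $c<r_0(x)$, and at
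$0$ because $c<Z_0$. The convergence in \eqref{cond} extends to derivatives, and
$\Delta_c(0)=0$, so $\Delta_c(2x)/(\alpha x)$ converges to this function
uniformly on $(0,x_1]$. Hence $\Delta_c<0$ on $(0,2x_1]$ for small
$\alpha$.\done

\stmt{Example 5.4.} Let $p=2$, $\gamma\ne0$ and $|\gamma_1|\ge|\gamma_2|$. Put
$\eta=\gamma_2/\gamma_1$ and let $\rho$ be the correlation. The better of the two
$t^2$-tests has noncentrality $\lambda=N\gamma_1^2$, and
$c=(1-2\eta\rho+\eta^2)/(1-\rho^2)$. For $N=3$ or $4$ we have $\lambda_0=0$ at
every level. So this $t^2$-test beats the bivariate test for all $\gamma_1\ne0$
if and only if $c\le Z$, that is,
\[
|Z\rho-\eta|\le\sqrt{(Z-1)(Z-\eta^2)} .
\]
For $N=3$ we have $Z=2(2-\alpha)/(1+\alpha)$ and $1/Q=(2-\alpha)/\alpha$. The
threshold in Theorem 5.3 is then explicit:
\[
\pi_\alpha(\lambda;1,2)>\pi_\alpha(c\lambda;2,1)\ \text{ for all }\lambda>0
\iff\alpha\le\frac{4-c}{2+c}.
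\]
At $\alpha=.05$, for instance, the $t^2$-test wins on the whole ray if
$c\le26/7$, the bivariate test wins on the whole ray if $c\ge39$, and otherwise
the powers cross exactly once.\done

\sect{6. Concluding remarks.} In terms of the increment $g_\alpha$ of [DGP],
Theorem 4.1 gives the linear bounds
\[
(\kappa-1)\,\lambda\le g_\alpha(\lambda)<\big(\max(Z,1/Q)-1\big)\lambda,
\qquad\lambda>0,
\]
and neither constant can be improved. The upper constant requires only central
beta quantiles. The same is true of the lower one when $\psi_1\ge Z\psi_2$.
Otherwise we have no closed form for $\kappa$, but it is the minimum of a
function of one variable with a single critical point.

As in [P], all comparisons here are between tests whose variables are fixed in
advance or chosen by an oracle. They do not account for the cost of selecting the
variables from the data.

\bigskip
\centerline{\bf References}
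\medskip

\noindent [AOW] Arab, I., Oliveira, P. E., and Wiklund, T. (2020). Convex
transform order of Beta distributions with some consequences. arXiv:2005.08204.
\smallskip

\noindent [DGP] Das Gupta, S. and Perlman, M. D. (1974). Power of the noncentral
$F$-test: effect of additional variates on Hotelling's $T^2$-test. {\it J. Amer.
Statist. Assoc.} {\bf 69} 174--180.
\smallskip

\noindent [K] Karlin, S. (1968). {\it Total Positivity, Vol. I,} Stanford
University Press, Stanford.
\smallskip

\noindent [MP] Marden, J. and Perlman, M. D. (1980). Invariant tests for means
with covariates. {\it Ann. Statist.} {\bf 8} 25--63.
\smallskip

\noindent [O] Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W.,
eds. (2010). {\it NIST Handbook of Mathematical Functions,} Cambridge University
Press, Cambridge.
\smallskip

\noindent [P] Perlman, M. D. (2019). On the feasibility of parsimonious variable
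selection for Hotelling's $T^2$-test. arXiv:1910.03669.
\smallskip

\noindent [PS] P\'olya, G. and Szeg\H{o}, G. (1976). {\it Problems and Theorems
in Analysis II,} Springer, New York.

\end{document}
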